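\documentclass[11pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}

\title[A short convergence proof for string averaging]{A short convergence proof for the generalized relaxation of string averaging operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{convex feasibility problem; relaxed cutter operator; string averaging; generalized relaxation}
\subjclass[2010]{90C25; 47J25; 49M20}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the weak convergence theorem of Nikazad and Mirzapour for the generalized relaxation of string averaging operators built from strictly relaxed cutters. One affine function is attached to each iterate. Its sign on the common fixed point set gives Fej\'er monotonicity, and its vanishing at the extrapolated point controls every residual along every string. No positive uniform lower bound for the step size and no closure theorem for operators is needed. The same proof covers the projected method.
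\end{abstract}

\maketitle

\section{Introduction}

This paper concerns an iterative method for finding a common fixed point of finitely many operators on a Hilbert space, a task which includes the convex feasibility problem. The string averaging scheme \cite{CEH} applies the operators successively along several strings and takes a convex combination $T(x)$ of the endpoints. A generalized relaxation then moves from $x$ in the direction $T(x)-x$, with a step size computed from the points visited.

Nikazad and Mirzapour \cite[Theorem 3.7]{NM} proved that this method converges weakly when the operators are strictly relaxed cutters and one of three demi-closedness conditions holds. Their proof has four ingredients: an inequality for compositions, obtained by induction on the string length; a positive uniform lower bound for the step size; the closure theorems for relaxed cutters from \cite{C12}; and the theorems of \cite{C15,RZ} by which demi-closedness passes to compositions and convex combinations.

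How much of this does the theorem require? We show that all four ingredients can be replaced by a look at one affine function. Adding the defining inequalities of the operators along the strings gives an affine function $f$ which is nonpositive at every common fixed point. The step size of \cite{NM} is exactly the one which takes $x$ to a zero $p$ of $f$. Written out, the equation $f(p)=0$ says that $\|p-x\|^2$ is at least a fixed positively weighted sum of all squared residuals along the strings. Hence all residuals tend to zero together, and each of the three demi-closedness conditions applies directly. The theorem is that of \cite{NM}, with unchanged hypotheses; our contribution is the proof.

Section \ref{pre} contains the definitions and Opial's lemma. In section \ref{main} we review the closest earlier arguments and prove the theorem. Error reduction and constraints are treated in sections \ref{disc} and \ref{const}, and section \ref{apl} recalls two standard applications. Only section \ref{pre}, Lemma \ref{key} and the notation preceding that lemma are used in the proof of the theorem.

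\section{Preliminaries and Notations}\label{pre}

Let $H$ be a real Hilbert space with identity operator $\Id$. The fixed point set of $V:H\to H$ is denoted by $\Fix V$. We repeatedly use the expansion
\begin{equation}\label{square}
\|a-z\|^2-\|x-z\|^2=\|a-x\|^2-2\langle z-x,a-x\rangle,\qquad a,x,z\in H.
\end{equation}

\begin{definition}
Let $\alpha\in(0,2]$. An operator $V:H\to H$ with $\Fix V\neq\emptyset$ is an \emph{$\alpha$-relaxed cutter} if
\begin{equation}\label{cutter}
\alpha\langle z-x,V(x)-x\rangle\geq\|V(x)-x\|^2\qquad(x\in H,\ z\in\Fix V).
\end{equation}
It is a \emph{strictly relaxed cutter} if $\alpha<2$, and a \emph{cutter} if $\alpha=1$.
\end{definition}

By (\ref{square}) with $a=V(x)$, inequality (\ref{cutter}) is the same as
\begin{equation}\label{sqne}
\Big(\frac2\alpha-1\Big)\|V(x)-x\|^2+\|V(x)-z\|^2-\|x-z\|^2\leq0.
\end{equation}

\begin{definition}
Given $T:H\to H$, a step size function $\sigma:H\to(0,\infty)$ and $\lambda\in[0,2]$, the \emph{generalized relaxation} of $T$ is
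\[
T_{\sigma,\lambda}(x)=x+\lambda\sigma(x)(T(x)-x).
\]
\end{definition}

\begin{definition}
The operator $V-\Id$ is \emph{demi-closed at $0$} if $x^k\rightharpoonup y$ and $V(x^k)-x^k\to0$ imply $V(y)=y$.
\end{definition}

The following lemma goes back to Opial \cite{O}. We include its usual proof.

\begin{lemma}\label{opial}
Let $\emptyset\neq C\subseteq H$. Suppose that $\{\|x^k-z\|\}$ is nonincreasing for each $z\in C$, and that the limit of every weakly convergent subsequence of $\{x^k\}$ belongs to $C$. Then $\{x^k\}$ converges weakly to a point of $C$.
\end{lemma}

\begin{proof}
The sequence is bounded, so it suffices to show that any two weak subsequential limits $v,w$ coincide. Since $v,w\in C$, the numbers
\[
2\langle x^k,v-w\rangle=\|x^k-w\|^2-\|x^k-v\|^2+\|v\|^2-\|w\|^2
\]
converge. Passing to the two subsequences gives $\langle v,v-w\rangle=\langle w,v-w\rangle$, that is, $v=w$.
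\end{proof}

\section{Main result}\label{main}

We begin with the work closest to ours. Cegielski and Censor \cite{CC} introduced the step size for a single string of cutters. They proved convergence by an induction on the string length and a lower bound for the step size. Formula (\ref{sigma2}) below is already in \cite{CC} for that case and in \cite[section 4.1]{NM} in general, and our treatment of condition ($iii$) follows \cite[Theorem 9]{CC}. Tam \cite[Proposition 5.1]{T} obtained the inequality for one string of cutters by a telescoping sum instead of an induction; his convergence results concern the affine setting.

Bargetz, Kolobov, Reich and Zalas \cite{BKRZ} analyzed extrapolated string averaging of cutters, including dynamic strings and linear rates, which we do not consider. Their Theorem 3.1 contains an estimate of the same type as (\ref{fejer}) below. Its proof quotes the composition inequality and the closure theorems of \cite{C12}, rescales the step size, and then eliminates the endpoint terms by convexity and a further computation. Other directions in string averaging are pursued in \cite{RZ,BaC}.

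Three more ideas used here are known. Summing (\ref{sqne}) along a composition is standard, see for example \cite{CZ}. The view of cutters as projections onto half-spaces is due to Bauschke and Combettes \cite{BC}. Defining a half-space by a Fej\'er inequality, and then inserting the new point into that inequality, is the device of the hybrid method of Nakajo and Takahashi \cite{NT}; see \cite{MX} for a version with a residual term. What we have not found in earlier work is the use of this device for the present step size. It yields the identity (\ref{identity}), which takes the place of the step size estimates.

We now fix the setting. For $i\in I=\{1,\dots,m\}$ let $T_i:H\to H$ be an $\alpha_i$-relaxed cutter with $\alpha_i\in(0,2)$, and assume that
\[
F:=\bigcap_{i\in I}\Fix T_i\neq\emptyset.
\]

\begin{definition}
Let $I^t=(i^t_1,\dots,i^t_{m_t})$, $t=1,\dots,E$, be nonempty strings of indices which together cover $I$, and let $\omega_t>0$ with $\sum_{t=1}^E\omega_t=1$. The string operators and the \emph{string averaging operator} are
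\[
U_t=T_{i^t_{m_t}}\cdots T_{i^t_1},\qquad T=\sum_{t=1}^E\omega_tU_t.
\]
\end{definition}

\begin{algorithm}\label{alg}
\emph{Initialization:} Choose any $x^0\in H$.\newline
\emph{Iterative Step:} Set $x^{k+1}=T_{\sigma,\lambda_k}(x^k)$.
\end{algorithm}

For $x\in H$, the points and the residuals along the $t$-th string are
\[
u_t^0=x,\qquad u_t^j=T_{i^t_j}(u_t^{j-1}),\qquad y_t^j=u_t^j-u_t^{j-1}\qquad(1\leq j\leq m_t).
\]
We write $u_t^j(x)$ and $y_t^j(x)$ when the dependence on $x$ matters. Put $\alpha_{t,j}=\alpha_{i^t_j}$. The step size of \cite{NM} is $\sigma_{\max}(x)=1$ for $x\in\Fix T$, and otherwise
\begin{equation}\label{sigma}
\sigma_{\max}(x)=\frac{\sum_{t=1}^E\omega_t\sum_{j=1}^{m_t}\big\langle U_t(x)-u_t^j+\frac{1}{\alpha_{t,j}}y_t^j,\,y_t^j\big\rangle}{\|T(x)-x\|^2}.
\end{equation}
Define the \emph{total residual}
\[
R(x)=\sum_{t=1}^E\omega_t\sum_{j=1}^{m_t}\Big(\frac{2}{\alpha_{t,j}}-1\Big)\|y_t^j\|^2,
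\]
in which all coefficients are positive. Squaring $U_t(x)-x=\sum_jy_t^j$ gives
\[
\|U_t(x)-x\|^2=\sum_j\|y_t^j\|^2+2\sum_j\langle U_t(x)-u_t^j,y_t^j\rangle,
\]
so (\ref{sigma}) can be written as
\begin{equation}\label{sigma2}
\sigma_{\max}(x)=\frac{R(x)+\sum_t\omega_t\|U_t(x)-x\|^2}{2\|T(x)-x\|^2}>0.
\end{equation}

\begin{lemma}\label{key}
Let $x\in H$ and $p=x+\sigma_{\max}(x)(T(x)-x)$. Then
\begin{gather}
\langle z-x,p-x\rangle\geq\|p-x\|^2\qquad(z\in F),\label{cut}\\
\|p-x\|^2=R(x)+\sum_t\omega_t\|U_t(x)-p\|^2.\label{identity}
\end{gather}
Moreover, $\Fix T=F$.
\end{lemma}

\begin{proof}
For $z\in H$ let
\[
f(z)=R(x)+\sum_t\omega_t\|U_t(x)-z\|^2-\|x-z\|^2.
\]
If $z\in F$, add the inequalities (\ref{sqne}) for the successive steps of each string and average over the strings. The distances to $z$ telescope, and we get $f(z)\leq0$.

By (\ref{square}), the function $f$ is affine:
\[
f(z)=f(x)-2\langle z-x,T(x)-x\rangle.
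\]
Furthermore, $f(x)=2\langle p-x,T(x)-x\rangle$. For $T(x)\neq x$ this is (\ref{sigma2}). For $T(x)=x$ the function $f$ is constant, nonnegative at $x$ and nonpositive on $F$, so both sides are zero. Thus
\[
f(z)=2\langle p-z,T(x)-x\rangle\qquad(z\in H).
\]
For $z\in F$, multiplying $f(z)\leq0$ by $\sigma_{\max}(x)$ gives $\langle p-z,p-x\rangle\leq0$, which is (\ref{cut}). For $z=p$ we get $f(p)=0$, which is (\ref{identity}).

Finally, if $T(x)=x$, then $p=x$ and (\ref{identity}) gives $R(x)=0$. So no string moves away from $x$, and $x\in F$ because the strings cover $I$. The inclusion $F\subseteq\Fix T$ is obvious.
\end{proof}

\begin{theorem}[{\cite[Theorem 3.7]{NM}}]\label{thm}
Let $\sigma=\sigma_{\max}$, $\varepsilon\in(0,1)$ and $\lambda_k\in[\varepsilon,2-\varepsilon]$ for all $k$. Assume one of the following:
\begin{itemize}
\item[($i$)] $T-\Id$ is demi-closed at $0$;
\item[($ii$)] every $U_t-\Id$ is demi-closed at $0$;
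\item[($iii$)] every $T_i-\Id$ is demi-closed at $0$.
\end{itemize}
Then the iterates of Algorithm \ref{alg} converge weakly to a point of $\Fix T=F$.
\end{theorem}

\begin{proof}
Let $x,p$ be as in Lemma \ref{key}, $z\in F$ and $\lambda\in[0,2]$. Since $T_{\sigma,\lambda}(x)=x+\lambda(p-x)$, using (\ref{square}), (\ref{cut}) and then (\ref{identity}) gives
\begin{equation}\label{fejer}
\|x-z\|^2-\|T_{\sigma,\lambda}(x)-z\|^2\geq\lambda(2-\lambda)\|p-x\|^2\geq\lambda(2-\lambda)R(x).
\end{equation}
As $\lambda_k(2-\lambda_k)\geq\varepsilon$, it follows that
\begin{equation}\label{descent}
\|x^{k+1}-z\|^2\leq\|x^k-z\|^2-\varepsilon R(x^k).
\end{equation}
Hence $\{\|x^k-z\|\}$ is nonincreasing and $R(x^k)\to0$. Therefore $y_t^j(x^k)\to0$ for all $t,j$. Taking finite sums of these residuals, we see that $u_t^j(x^k)-x^k$, $U_t(x^k)-x^k$ and $T(x^k)-x^k$ all tend to $0$.

Let $x^{n_k}\rightharpoonup x^*$. Under ($i$) we have $T(x^*)=x^*$. Under ($ii$) we have $U_t(x^*)=x^*$ for all $t$, and again $T(x^*)=x^*$. Under ($iii$), write a given $i\in I$ as $i^t_j$. The points $v^k=u_t^{j-1}(x^{n_k})$ converge weakly to $x^*$ and $T_i(v^k)-v^k=y_t^j(x^{n_k})\to0$, so $T_i(x^*)=x^*$. In each case $x^*\in\Fix T=F$, and Lemma \ref{opial} completes the proof.
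\end{proof}

\begin{remark}
For $x\notin F$, the set $\{z:f(z)\leq0\}$ is a half-space containing $F$, and $p$ is the projection of $x$ onto it. Algorithm \ref{alg} is thus a relaxed projection method, and (\ref{identity}) shows that the half-space lies at distance at least $\sqrt{R(x)}$ from $x$.
\end{remark}

\subsection{Error reduction}\label{disc}

The proof used no uniform lower bound for $\sigma_{\max}$, but one is easily recovered for comparison. Let $\bar m=\max_tm_t$, $\gamma=\max_i\alpha_i$ and $c=\frac1{\bar m}\big(\frac1\gamma-\frac12\big)$. Convexity of $\|\cdot\|^2$ gives
\[
\|T(x)-x\|^2\leq\sum_t\omega_t\|U_t(x)-x\|^2\leq\bar m\sum_t\omega_t\sum_j\|y_t^j\|^2\leq\frac{R(x)}{2c}.
\]
By (\ref{sigma2}), $\sigma_{\max}(x)\geq\frac12+c$ for $x\notin F$; for cutters this bound appears in \cite[(1.6)]{BKRZ}. With $e_k=\|x^k-z\|$ and $z\in F$, the first inequality in (\ref{fejer}) now yields
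\[
e_k^2-e_{k+1}^2\geq\lambda_k(2-\lambda_k)\Big(\frac12+c\Big)^2\|T(x^k)-x^k\|^2.
\]
The proof of \cite[Theorem 3.7]{NM} has $c^2$ in place of $(\frac12+c)^2$.

For cutters, after rescaling to our normalization, the uniform coefficient of $R(x)$ stated in \cite[(3.5)--(3.6)]{BKRZ} is $\frac{\bar m+1}{4\bar m}\lambda(2-\lambda)$. The coefficient in (\ref{fejer}) is $\lambda(2-\lambda)$, whatever the string lengths. So the shorter proof loses nothing in these two estimates.

\subsection{Constraints}\label{const}

Let $\Omega\subseteq H$ be closed and convex with $F\cap\Omega\neq\emptyset$, and let $P_\Omega$ be the metric projection onto $\Omega$.

\begin{algorithm}\label{palg}
\emph{Initialization:} Choose any $x^0\in H$.\newline
\emph{Iterative Step:} Set $x^{k+1}=P_\Omega T_{\sigma,\lambda_k}(x^k)$.
\end{algorithm}

The next result is proved in \cite[section 3.2]{NM} for constant $\lambda_k$.

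\begin{theorem}\label{pthm}
Under the assumptions of Theorem \ref{thm}, the iterates of Algorithm \ref{palg} converge weakly to a point of $F\cap\Omega$.
\end{theorem}

\begin{proof}
Since $P_\Omega$ is nonexpansive, (\ref{fejer}) implies (\ref{descent}) for $z\in F\cap\Omega$. As before, $R(x^k)\to0$ and every weak subsequential limit lies in $F$. It also lies in $\Omega$, which is weakly closed and contains $x^k$ for $k\geq1$. Apply Lemma \ref{opial} with $C=F\cap\Omega$.
\end{proof}

\begin{corollary}\label{cor}
Let $H=\mathbb R^n$, $\sigma=\sigma_{\max}$ and $\lambda_k\in[\varepsilon,2-\varepsilon]$, and let every $T_i$ be continuous. Then Algorithms \ref{alg} and \ref{palg} converge to points of $F$ and $F\cap\Omega$, respectively.
\end{corollary}

\begin{proof}
Weak and norm convergence agree in $\mathbb R^n$, so continuity implies ($iii$).
\end{proof}

\section{Applications}\label{apl}

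We check the hypotheses for the two well-known families considered in \cite[section 4]{NM}, where numerical tests can also be found. Here $H=\mathbb R^n$ and $\alpha_i\in(0,2)$.

\subsection{Block iterative methods}

Split a consistent linear system into blocks $A_ix=b^i$ with $A_i\neq0$. Let $M_i$ be symmetric positive definite, let $s_i$ be the largest eigenvalue of $B_i=A_i^TM_iA_i$, and put
\[
T_i(x)=x+\frac{\alpha_i}{s_i}A_i^TM_i(b^i-A_ix).
\]
If $A_iz=b^i$, then $T_i(x)-x=\frac{\alpha_i}{s_i}B_i(z-x)$. Hence $\Fix T_i$ is the solution set of the $i$-th block, and (\ref{cutter}) follows from $\|B_iv\|^2\leq s_i\langle B_iv,v\rangle$. Corollary \ref{cor} applies.

\subsection{Subgradient projection}

Let $g_i:\mathbb R^n\to\mathbb R$ be convex functions such that the system $g_i(x)\leq0$, $i\in I$, has a solution. Choose subgradients $\ell_i(x)\in\partial g_i(x)$. Put $T_i(x)=x$ if $g_i(x)\leq0$, and otherwise
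\[
T_i(x)=x-\alpha_i\frac{g_i(x)}{\|\ell_i(x)\|^2}\ell_i(x).
\]
For $g_i(z)\leq0$ we have $\langle\ell_i(x),x-z\rangle\geq g_i(x)$. This shows that $\ell_i(x)\neq0$ when $g_i(x)>0$, and it gives (\ref{cutter}). Also,
\[
\alpha_i\max\{g_i(x),0\}=\|\ell_i(x)\|\,\|T_i(x)-x\|.
\]
Since $g_i$ is continuous and its subgradients are bounded on bounded sets, ($iii$) holds. Theorems \ref{thm} and \ref{pthm} apply.

\section{Conclusion}

We proved the convergence theorem of \cite{NM} under each of its three conditions and for its full range of parameters. The argument evaluates one affine function at a common fixed point and at the extrapolated point, and ends with Opial's lemma. It also gives a larger guaranteed error reduction and allows variable relaxation parameters in the projected method.

\end{document}
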